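\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsfonts,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\RR}{\mathscr{R}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\sfV}{\mathsf{V}}
\newcommand{\sfJ}{\mathsf{J}}
\newcommand{\sft}{\mathsf{t}}
\newcommand{\BV}{\mathrm{BV}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The response of a chaotic dc/dc converter to small noise}
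\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how white noise of size $\eps$ in the input of a first-order {\sc dc}/{\sc dc} buck converter shifts the long-run averages of the circuit. If the stroboscopic map is a contraction, the shift is $\mathscr{O}(\eps^2)$. We treat the chaotic case, in which an iterate of this map is expanding. Under a mild condition on the recurrence of one orbit, we determine the shift up to $\mathscr{O}(\eps^{1+\alpha})$, $\alpha>0$, in terms of the Gaussian smoothing of a Weierstrass-type function at a single point. For almost every input voltage in an explicit range, the shift divided by $\eps$, viewed as a function of $\log \eps$, has a symmetric limiting distribution, and we compute its variance in closed form. The variance is positive for the mean current and the duty ratio. For these voltages, the shifts of these two averages are thus of first order in $\eps$ and change sign infinitely often as $\eps \searrow 0$. The asymptotic formula and the limit law also hold for tent maps of almost every slope with additive Gaussian noise.
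\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}
A power electronic circuit regulates a current by switching among a few linear networks. It is modelled by ordinary differential equations ({\sc ode}) whose right-hand side changes at instants decided by the state and by a clock. Even the first-order buck converter passes from periodic to chaotic operation as its input voltage is lowered \cite{BKYY}, and chaotic operation has been proposed as a way of spreading the spectrum of electromagnetic interference \cite{DH}. In either regime, the purpose of the circuit is to deliver a long-run average, such as its mean current. In the chaotic regime, these averages are computed from an invariant density \cite{RFV}.

Real converters are noisy \cite{SN}, and one would like to know how far the noise moves the averages. Small noise analysis of switching and impulsive systems has mostly concerned the neighbourhood of one trajectory; see, for instance, \cite{KP,SK}. The model considered here was introduced by Pahlajani \cite{P}, who proved that a converter tuned to a stable periodic orbit follows that orbit for times of order $\eps^{-\nu}$, $\nu<2/3$, when the noise has size $\eps$. In that regime the averages move by $\mathscr{O}(\eps^2)$ (Remark \ref{R:stable}), as one expects of a centred perturbation.

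In the chaotic regime, the converter sampled at clock instants is a piecewise expanding unimodal map, and the question belongs to the theory of stochastic stability. For suitable random perturbations of piecewise expanding maps, the stationary density converges in $L^1$ at the rate $\eps|\log\eps|$ \cite{K}; see also \cite{BY,BK}. Galatolo and Marsan \cite{GM} obtained an expansion to order $\eps^2$ for smooth expanding maps, and showed that in the piecewise expanding case the $L^1$ distance can be as large as order $\eps$. The latter is a statement about jumps of the density. It leaves the behaviour of a given Lipschitz average undecided, since blurring a jump at scale $\eps$ changes such an average by only $\mathscr{O}(\eps^2)$. To our knowledge, the leading term of the response has not been identified before, even for the tent map with additive noise. An oscillatory dependence on the noise level was observed numerically by Klages \cite{Kl} for the diffusion coefficient of a related map.

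In the present paper, we identify this leading term. Let $A_\eps$ be the long-run average of a Lipschitz observable. Under a mild recurrence condition, we prove that
\begin{equation}\label{E:intro}
A_\eps-A_0=\rho_*\,\BE\big[F(\ell+\eps\Sigma\sfN)-F(\ell)\big]+\mathscr{O}(\eps^{1+\alpha})
\end{equation}
for some $\alpha>0$. Here $\sfN$ is standard normal, $\ell$ is an edge of the attractor, $\rho_*$ is the invariant density at that edge, $\Sigma$ is an explicit constant, and $F$ is a function of Weierstrass type built from the noiseless system. For almost every input voltage in an explicit range, we show that $(A_\eps-A_0)/\eps$ has a symmetric limiting distribution on the scale $\log\eps$, with variance
\begin{equation*}
\frac{\log 2}{2}\,\rho_*^2\,\Sigma^2\,\frac{\sfV}{\lambda}.
\end{equation*}
In this formula, $\sfV$ is the asymptotic variance of the observable in the noiseless converter and $\lambda$ is the Lyapunov exponent. It relates the response to external noise to the intrinsic chaotic fluctuations. When $\sfV>0$, as we verify for the mean current, there is no expansion of $A_\eps$ in powers of $\eps$, even to first order.

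The closest earlier results concern deterministic changes of a parameter. Baladi \cite{B} and Baladi and Smania \cite{BS} traced the failure of linear response for piecewise expanding unimodal maps to the jumps of the density along the postcritical orbit, and we use their decomposition of the density. De Lima and Smania \cite{dLS} proved a central limit theorem for the resulting modulus of continuity; see \cite{LIL} for a law of the iterated logarithm. Functions such as $F$ are studied in \cite{GS}, and the comparison of their difference quotients with Birkhoff sums comes from this line of work. Our treatment of almost every parameter follows the approach of \cite{Br,Sch}. For centred noise, the Birkhoff sum which dominates the deterministic response cancels, and one has to find the term underneath it. A further difficulty is that the noise of \cite{P} enters through a first passage time and degenerates at the switching threshold. We handle this by writing the noisy stroboscopic map exactly as a monotone martingale step followed by the noiseless map.

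Section \ref{S:Problem} describes the model and poses our questions. Section \ref{S:Main} states the results and derives them from a sequence of lemmas, whose proofs occupy Section \ref{S:Proofs}.

\section{Problem Description}\label{S:Problem}
We recall the model of \cite{P} in Sections \ref{SS:det} and \ref{SS:noise}, reduce it to a Markov chain in Section \ref{SS:formulas}, and describe the chaotic regime in Section \ref{SS:chaos}. Throughout, $\sfN$ is a standard normal variable and $\Lip$ denotes the Lipschitz constant. Constants $C$ may change from line to line and may depend on the circuit parameters and the observable, but not on $\eps$.

\subsection{Deterministic switching system}\label{SS:det}
We measure currents in units of the reference current. The state is $(x,y)\in(-\infty,1]\times\{0,1\}$, where $x$ is the inductor current, and $y=1$ or $y=0$ according as the switch is {\sc on} or {\sc off}. Given $a,b>0$ and a rescaled input voltage $\beta>a$, the current is continuous in time and obeys
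\begin{equation*}
\frac{dx}{dt}=\beta-ax \quad\text{if $y=1$},\qquad\qquad \frac{dx}{dt}=-bx\quad\text{if $y=0$}.
\end{equation*}
The switch turns {\sc off} when $x$ reaches $1$, and turns {\sc on} again at the next integer time. In the notation of \cite{P}, $a=\alpha_{\mathsf{on}}$ and $b=\alpha_{\mathsf{off}}$. An ideal diode corresponds to $a=b$.

\subsection{Random perturbations}\label{SS:noise}
For $\eps\in(0,1)$, the process $(X^\eps_t,Y^\eps_t)$ follows the same rules, except that in the {\sc on} state
\begin{equation*}
dX^\eps_t=(\beta-aX^\eps_t)\,dt+\eps\,dW_t,
\end{equation*}
with $W$ a standard Brownian motion. We fix a Lipschitz function $\varphi$ on the state space, and study
\begin{equation}\label{E:A}
A_\eps\triangleq\lim_{T\to\infty}\frac1T\int_0^T\varphi(X^\eps_t,Y^\eps_t)\,dt.
\end{equation}
The choices $\varphi=x$ and $\varphi=y$ give the {\it mean current} and the {\it duty ratio}.

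\subsection{Explicit formulas}\label{SS:formulas}
It is convenient to follow the {\it deficit} $D_t\triangleq1-X^\eps_t\ge0$. Put
\begin{equation*}
v\triangleq\beta-a,\qquad q(t)\triangleq\frac{e^{at}-1}{a},\qquad c\triangleq v\,q(1),\qquad \ell\triangleq1-e^{-b}.
\end{equation*}
Without noise, a clock period which begins with deficit $u$ has {\sc on} time $\sft(u)\triangleq1\wedge q^{-1}(u/v)$, and ends with deficit
\begin{equation}\label{E:f}
f(u)\triangleq\begin{cases}1-e^{-b}(1+au/v)^{b/a}&\text{if $0\le u\le c$,}\\ e^{-a}(u-c)&\text{if $u\ge c$.}\end{cases}
\end{equation}
The stroboscopic map $f$ is Lipschitz, $f(c)=0$, $f(0)=\ell$, and $[0,\ell]$ is invariant. Let $\phi(u)$ be the integral of $\varphi$ over this noiseless clock period. Then $\phi$ is Lipschitz on $[0,\infty)$.

With noise, let $I_t\triangleq\int_0^te^{as}dW_s$ and $K_t\triangleq vq(t)+\eps I_t$. If $D_0=u$, then $e^{at}D_t=u-K_t$ up to the time $\tau_u\triangleq1\wedge\inf\{t\ge0:K_t\ge u\}$. Define
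\begin{equation}\label{E:U}
U_u\triangleq u-\eps I_{\tau_u}=vq(\tau_u)+e^{a\tau_u}D_{\tau_u}.
\end{equation}
Either $D_{\tau_u}=0$ or $\tau_u=1$, and in both cases
\begin{equation}\label{E:factor}
\tau_u=\sft(U_u),\qquad D_1=f(U_u).
\end{equation}
Thus, on $[\tau_u,1]$, the noisy trajectory coincides with the noiseless one started from $U_u$. From \eqref{E:U} we see that $U_u$ is nondecreasing in $u$, and $\BE U_u=u$ by optional stopping. We write $Q\zeta(u)\triangleq\BE\zeta(U_u)$. The chain $(D_n)_{n\ge0}$ then has transition operator $P\zeta\triangleq Q(\zeta\circ f)$. We also set
\begin{equation*}
\sigma(u)^2\triangleq\BE I_{\sft(u)}^2=\frac{u\wedge c}{v}+\frac a2\Big(\frac{u\wedge c}{v}\Big)^2 .
\end{equation*}
The function $\sigma\ge0$ is bounded and $\frac12$-H\"older, and vanishes only at $0$. Finally, we fix $u_1\in(0,c/2)$ so small that $f([0,2u_1])\subset[u_1,\ell]$.

\begin{proposition}\label{P:ergodic}
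The chain $(D_n)$ has a unique stationary law $\pi_\eps$, whose mean is bounded uniformly in $\eps$, and it is geometrically ergodic with weight $1+u$. From any initial state, the limit \eqref{E:A} exists almost surely, and $A_\eps=\pi_\eps(Q\phi)+\mathscr{O}(\eps^2)$.
\end{proposition}

\begin{proof}
Since $f(u)\le\ell+e^{-a}u$, we have the drift condition $\BE f(U_u)\le\ell+e^{-a}u$. For $u$ in a compact subset of $(0,\infty)$, the Ornstein--Uhlenbeck process killed at $0$ has a time-one density bounded below on $[1,2]$. For $u\le u_1$, Markov's inequality gives $f(U_u)\in[u_1,\ell]$ with probability at least $1/2$. Hence $P^2(u,\cdot)$ dominates a multiple of Lebesgue measure on $[1,2]$, uniformly for bounded $u$. Harris' theorem and the law of large numbers for Harris chains \cite[Chapters 16, 17]{MT} give all the claims but the last.

Let $\Phi(u)\triangleq\int_0^u\varphi(1-w,1)(v+aw)^{-1}dw$, so that $\Phi''$ is bounded. By It\^o's formula, the expected integral of $\varphi$ over $[0,\tau_u]$ is $\Phi(u)-\BE\Phi(D_{\tau_u})+\mathscr{O}(\eps^2)$. Along the noiseless trajectory from $U_u$, the integral over this interval is $\Phi(U_u)-\Phi(D_{\tau_u})$. As $\BE\Phi(U_u)=\Phi(u)+\mathscr{O}(\eps^2)$, the expected integral over $[0,1]$ is $Q\phi(u)+\mathscr{O}(\eps^2)$, uniformly in $u$.
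\end{proof}

\begin{remark}\label{R:stable}
The assumptions of \cite{P} include $b<v$, which makes $f$ a contraction with a fixed point $u^*\in(0,c)$. In the stationary state, successive values of \eqref{E:U} satisfy $U'=f(U)+\eta$, where $\eta$ is conditionally centred with variance $\mathscr{O}(\eps^2)$. Hence $\BE(U-u^*)^2=\mathscr{O}(\eps^2)$. Expanding $f$ at $u^*$ gives $\BE(U-u^*)=\mathscr{O}(\eps^2)$, and expanding $\phi$ gives $A_\eps=\phi(u^*)+\mathscr{O}(\eps^2)$.
\end{remark}

\subsection{Chaotic operation}\label{SS:chaos}
Write $\Lambda_n(u)\triangleq(f^n)'(u)$ wherever the derivative exists.

\begin{assumption}\label{A:chaos}
There is $p\ge1$ such that $\inf_{[0,\ell]}|\Lambda_p(\cdot)|>1$.
\end{assumption}

A sufficient condition is $\gamma>1$, where
\begin{equation*}
\gamma\triangleq\frac{be^{-b}}{\beta-ae^{-b}}
\end{equation*}
is the slowest rate of fall of the current divided by its fastest rate of rise, for deficits in $[0,\ell]$. Indeed, orbits in $[0,\ell]$ visit $[0,c]$ at bounded intervals, and \eqref{E:f} gives
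\begin{equation}\label{E:metric}
|f'(u)|\,\frac{v+au}{v+af(u)}\ \ \text{is at least $\gamma$ for $u<c$, and equals $1$ for $u>c$.}
\end{equation}

Assumption \ref{A:chaos} forces $c<\ell$. We work on $\BI\triangleq[0,2]$, all of whose points enter $[0,\ell]$ in a bounded number of steps, so that $|\Lambda_n(\cdot)|\ge C^{-1}e^{\lambda_0n}$ on $\BI$ for some $\lambda_0>0$. Let $\LL g(w)\triangleq\sum_{f(u)=w}g(u)/|f'(u)|$ be the transfer operator on $\BI$, and let $\|g\|_{\BV}$ be the variation of $g$ extended by zero to $\BR$. We use the following classical facts, applied to an expanding iterate of $f$ \cite[Chapters 5, 7, 8]{BG}. For some $\vartheta\in(0,1)$, the Lasota--Yorke inequality
\begin{equation}\label{E:LY}
\|\LL^ng\|_{\BV}\le C\vartheta^n\|g\|_{\BV}+C\|g\|_1
\end{equation}
holds, and $\LL$ is quasi-compact on $\BV$. Invariant densities exist and lie in $\BV$. The support of each is a finite union of intervals, on which it is bounded away from zero.

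\begin{proposition}\label{P:density}
Under Assumption \ref{A:chaos}, there is exactly one invariant probability density $\rho$. Its support lies in $[0,\ell]$ and contains a neighbourhood of $c$, and $\rho_*\triangleq\rho(\ell-)>0$. The operator $1-\LL$ is invertible on the functions in $\BV$ with zero integral.
\end{proposition}

\begin{proof}
By expansion, every interval has an iterate with $c$ in its interior. So every invariant density is bounded below near $c$, and then also just to the left of $\ell=f^2(c)$. The positive and negative parts of a real fixed point of $\LL$ are fixed and have disjoint supports, so one of them vanishes. This gives uniqueness, and quasi-compactness gives invertibility.
\end{proof}

The noiseless average, the Lyapunov exponent and the asymptotic variance are
\begin{equation*}
A_0\triangleq\int\phi\rho,\qquad\lambda\triangleq\int\rho\log|f'|>0,\qquad\sfV\triangleq\lim_{n\to\infty}\frac1n\int S_n^2\,\rho,
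\end{equation*}
where $\bar\phi\triangleq\phi-A_0$ and $S_n\triangleq\sum_{k<n}\bar\phi\circ f^k$. Our questions are the following.
\begin{itemize}
\item Does $A_\eps$ converge to $A_0$, and is the difference of order $\eps^2$ as in Remark \ref{R:stable}?
\item If it is larger, what is its leading term, and does weak noise push the average in a definite direction?
\end{itemize}

\section{Main Result}\label{S:Main}
The answers involve a single orbit, that of the largest deficit $\ell$ on the attractor. Let $\xi_k\triangleq f^k(\ell)$ and $\Lambda_k\triangleq\Lambda_k(\ell)$. When $\xi_k\ne c$ for all $k$, set
\begin{equation*}
\Sigma\triangleq\Big(\sum_{k\ge0}\sigma(\xi_k)^2/\Lambda_k^2\Big)^{1/2}\in(0,\infty).
\end{equation*}
For $g\in\BV$, let $\RR(g)\triangleq\int\phi\,(1-\LL)^{-1}\big(g-\rho\int g\big)$, and define
\begin{equation*}
F(u)\triangleq\RR(1_{[0,u]})=\lim_{r\nearrow1}\sum_{n\ge0}r^n\int_0^u\bar\phi(f^n(w))\,dw\qquad\text{for $u\in\BI$.}
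\end{equation*}
We extend $F$ to $\BR$ by its values at the endpoints. For a function $G$ and $h\in\BR$, we write
\begin{equation*}
\sfD_hG(u)\triangleq\BE\,G(u+h\sfN)-G(u).
\end{equation*}
We call the parameters {\it typical} if the empirical distribution of the pairs $(\xi_k,\sgn\Lambda_k)$, $k<n$, converges weakly to the product of $\rho(u)\,du$ and the uniform law on $\{\pm1\}$, and
\begin{equation}\label{E:slow}
\limsup_{n\to\infty}\frac1n\sum_{k<n}\log^2|\xi_k-c|<\infty.
\end{equation}
This property does not involve $\varphi$.

\begin{theorem}[Main Theorem]\label{T:main}
Let Assumption \ref{A:chaos} hold, and let $\varphi$ be Lipschitz.
\begin{itemize}
\item[(a)] As $\eps\searrow0$, we have $A_\eps-A_0=\mathscr{O}(\eps|\log\eps|)$.
\item[(b)] Suppose that $|\xi_k-c|\ge C_0^{-k-1}$ for some $C_0>1$ and all $k\ge0$. Then there is $\alpha>0$ such that
\begin{equation}\label{E:main}
A_\eps-A_0=\rho_*\,\sfD_{\eps\Sigma}F(\ell)+\mathscr{O}(\eps^{1+\alpha}).
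\end{equation}
\item[(c)] Suppose that the parameters are typical. Then \eqref{E:main} holds. Moreover, if $\log(1/\eps)$ is uniformly distributed on $(0,T)$, then as $T\to\infty$ the law of $(A_\eps-A_0)/\eps$ converges weakly to a symmetric probability law with variance
\begin{equation}\label{E:variance}
\frac{\log2}{2}\,\rho_*^2\,\Sigma^2\,\frac{\sfV}{\lambda}.
\end{equation}
\end{itemize}
\end{theorem}

The next theorem verifies the hypothesis of part (c). Let $\gamma_0\triangleq(1+\sqrt5)/2$.

\begin{theorem}\label{T:ae}
Fix $a,b>0$. Almost every $\beta>a$ with $\gamma>\gamma_0$ is typical. If $a=b$, then almost every $\beta$ which satisfies Assumption \ref{A:chaos} is typical. Whenever $\gamma>\gamma_0$, we have $\sfV>0$ for the mean current and for the duty ratio.
\end{theorem}

For example, if $a=0.1$ and $b=0.12$, then $\gamma>\gamma_0$ for $0.1<\beta<0.154$. A symmetric law with positive variance charges both open half-lines, so the two theorems have the following consequence.

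\begin{corollary}\label{C:sign}
For almost every $\beta>a$ with $\gamma>\gamma_0$, the mean current and the duty ratio satisfy
\begin{equation*}
\liminf_{\eps\searrow0}\frac{A_\eps-A_0}{\eps}<0<\limsup_{\eps\searrow0}\frac{A_\eps-A_0}{\eps}.
\end{equation*}
Indeed, for some $\eta>0$, each of the inequalities $A_\eps>A_0+\eta\eps$ and $A_\eps<A_0-\eta\eps$ holds on a set of values of $\log(1/\eps)$ of positive lower density.
\end{corollary}

The same laws govern unimodal maps with additive noise.

\begin{theorem}\label{T:maps}
Let $f$ be a continuous map of a compact interval $\BI$ into its interior, increasing to the left of an interior point $c$ and decreasing to its right. Suppose that both branches are $C^3$ up to their endpoints, and that $\inf|(f^p)'|>1$ for some $p$. Extend $f$ to $\BR$ by its values at the endpoints. Let $A_\eps$ be the stationary mean of a Lipschitz function $\phi$ for the chain $U_{n+1}=f(U_n)+\eps\sfN_n$, with independent standard normal $\sfN_n$. Then (a)--(c) of Theorem \ref{T:main} hold with $\ell=f(c)$, $\sigma\equiv1$ and $F(u)=\RR(1_{\BI\cap(-\infty,u]})$. For the tent maps $f(u)=1-s|u|$, on a suitable neighbourhood $\BI$ of $[1-s,1]$, almost every $s\in(1,2)$ is typical.
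\end{theorem}

\begin{remark}
We do not assert that $(A_\eps-A_0)/\eps$ is bounded, or that its limiting law is Gaussian. For chaotic converters with $a\ne b$ and $\gamma\le\gamma_0$, Theorem \ref{T:main} applies, but we prove that typical parameters have full measure only under the transversality condition of Lemma \ref{L:typical}.
\end{remark}

The mechanism behind \eqref{E:main} is as follows. The density $\rho$ has a jump of size $\rho_*/|\Lambda_k|$ at $\xi_k$. The noise accumulated along the orbit spreads this jump over a width close to $\eps\Sigma|\Lambda_k|$, which changes a Lipschitz average by about $\eps^2|\Lambda_k|$. Each contribution is of second order, but they grow exponentially until the width is of order one, and by then they are of size $\eps$. The response therefore reads the orbit near time $|\log\eps|/\lambda$, and reads a new stretch of it each time $\eps$ is reduced.

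Our proof has three parts. We first estimate the solution of the Poisson equation for the noisy chain (Proposition \ref{P:poisson}). We then express $A_\eps-A_0$ as a sum over the jumps of $\rho$, which turns out to telescope. Finally, we study the function $F$ at small scales. We begin with two lemmas on the noiseless system. Assumption \ref{A:chaos} is in force from now on.

\begin{lemma}\label{L:jumps}
On $(0,\infty)$, the distributional derivative of $\rho$ is
\begin{equation*}
\rho_1(u)\,du-\rho_*\sum_{k\ge0}\Lambda_k^{-1}\delta_{\xi_k},
\end{equation*}
where the sum ends with the first $k$ for which $\xi_k=c$, if there is one. For each $n\ge1$, the function $\rho_1$ is within $C\vartheta^n$ in $L^1$ of a function of $\BV$ norm at most $C^n$. If $f$ is piecewise linear, then $\rho_1=0$.
\end{lemma}

Let $d(u)$ be the distance from $u$ to $\{c\}\cup\partial\BI$. For $h\ne0$, put
\begin{equation*}
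\nabla(u,h)\triangleq\frac{F(u+h)-F(u)}{h},\qquad\Xi(u,h)\triangleq\frac{\sfD_hF(u)}{h}=\BE\big[\sfN\,\nabla(u,h\sfN)\big].
\end{equation*}
Note that $\Xi$ is odd in $h$.

\begin{lemma}\label{L:zoom}
We have $|\nabla(u,h)|\le C\log(2+1/|h|)$. If $u\in\BI$ and $|h\Lambda_k(u)|\le d(f^ku)$ for $0\le k<n$, then
\begin{equation*}
\nabla(u,h)=S_n(u)+\nabla\big(f^nu,h\Lambda_n(u)\big)+\mathscr{O}\big(|h\Lambda_n(u)|^{1/2}\big),
\end{equation*}
uniformly in $u$, $h$ and $n$.
\end{lemma}

The next lemma collects what we need about the noise.

\begin{lemma}\label{L:noise}
Let $\zeta$ be Lipschitz on $[0,\infty)$, extended by $\zeta(0)$ to the left, and let $G(u)\triangleq\int_0^u\zeta$. Then, for small $\eps$:
\begin{itemize}
\item[(i)] $|Q\zeta(u)-\BE\zeta(u+\eps\sigma(u)\sfN)|\le C\eps^{3/2}\Lip\zeta$ for all $u\ge0$.
\item[(ii)] $Q\zeta$ is Lipschitz, and for every $r>0$ and almost every $u$,
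\begin{equation*}
|(Q\zeta)'(u)|\le\Lip\big(\zeta|_{[u-r,u+r]}\big)+C\eps r^{-1}\Lip\zeta .
\end{equation*}
\item[(iii)] For $u,u'\ge u_1$, the laws of $U_u$ and $U_{u'}$ are within $C|u-u'|/\eps$ in total variation.
\item[(iv)] For $u\in\BI$,
\begin{equation*}
\Big|\int_0^u(Q\zeta-\zeta)-\sfD_{\eps\sigma(u)}G(u)\Big|\le C\eps^2\sup_\BI|\zeta|+C\eps^{7/3}\Lip\zeta.
\end{equation*}
\end{itemize}
\end{lemma}

Let $A\triangleq\pi_\eps(Q\phi)$. By Proposition \ref{P:ergodic}, $|A|\le C$, $A_\eps=A+\mathscr{O}(\eps^2)$, and the series $\chi=\sum_{n\ge0}P^n(Q\phi-A)$ converges locally uniformly. Setting $\zeta\triangleq\phi-A+\chi\circ f$, and adding the same constant to $\chi$ and $\zeta$, we obtain
\begin{equation}\label{E:poisson}
\chi=Q\zeta,\qquad\zeta=\phi-A+\chi\circ f,\qquad\int\zeta\rho=0.
\end{equation}

\begin{proposition}\label{P:poisson}
For small $\eps$, we have $\sup_\BI(|\zeta|+|\chi|)+\eps\Lip\zeta\le C|\log\eps|$. Furthermore, for $u\in\BI$,
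\begin{equation}\label{E:close}
\Big|\int_0^u(\chi-\zeta)\Big|+\Big|\int_0^u\zeta-F(u)\Big|\le C\eps|\log\eps|.
\end{equation}
\end{proposition}

\begin{proof}
Let $M\triangleq\sup_\BI|\zeta|$ and $B\triangleq\Lip\chi$, and suppose for the moment that $B<\infty$. Then $\Lip\zeta\le C(1+B)$, and we claim that
\begin{equation*}
\begin{aligned}
|\chi'|&\le C+(e^{-a}+C\eps)B&&\text{on $[3/2,\infty)$,}\\
|\chi'|&\le CM/\eps+C\eps(1+B)&&\text{on $[u_1,3/2]$,}\\
|\chi'|&\le C+C\Lip\big(\chi|_{[u_1,\ell]}\big)+C\eps B&&\text{on $[0,u_1]$.}
\end{aligned}
\end{equation*}
The first and third lines follow from Lemma \ref{L:noise}(ii) with $r=1/2$ and $r=u_1$. For the second, apply (iii) to $\zeta(\cdot\wedge2)$, and (ii) with $r=1/2$ to $\zeta-\zeta(\cdot\wedge2)$. For small $\eps$, the terms in $B$ can be absorbed, and so
\begin{equation}\label{E:lip}
\Lip\chi+\Lip\zeta\le C(1+M)/\eps.
\end{equation}
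The partial sums of the series for $\chi$ obey $\chi_{n+1}=Q(\phi-A+\chi_n\circ f)$. They are Lipschitz and bounded on $\BI$ uniformly in $n$. The same three inequalities bound $\max_{n\le N}\Lip\chi_n$ independently of $N$, which shows that $B$ is indeed finite.

Since $|\sfD_hG|\le h^2\Lip\zeta$, Lemma \ref{L:noise}(iv) and \eqref{E:lip} give
\begin{equation}\label{E:weak}
\Big|\int g\,(\chi-\zeta)\Big|\le C\eps(1+M)\|g\|_{\BV}
\end{equation}
for $g=1_{[0,u]}$, and hence, integrating by parts, for all $g\in\BV$. Given $w\in\BV$, let $g\triangleq(1-\LL)^{-1}(w-\rho\int w)$. By \eqref{E:poisson},
\begin{equation*}
\int w\zeta=\int g\,(\zeta-\zeta\circ f)=\RR(w)+\int(\LL g)(\chi-\zeta),
\end{equation*}
and therefore
\begin{equation}\label{E:compare}
\Big|\int w\zeta-\RR(w)\Big|\le C\eps(1+M)\|w\|_{\BV}.
\end{equation}

It remains to bound $M$. Let $u_2\triangleq\max f(\BI)<2$, let $u\in[u_1,u_2]$, and take for $w$ the uniform density on $[u,u+R\eps]$. If $R$ is a sufficiently large constant, then \eqref{E:compare} and Lemma \ref{L:zoom} give $|\int w\zeta|\le C|\log\eps|+M/2$. The density of $u+\eps\sigma(u)\sfN$ is at least $\eta w$, with $\eta>0$ independent of $u$ and $\eps$, and its tails outside $\BI$ are smaller than any power of $\eps$. Lemma \ref{L:noise}(i) and \eqref{E:lip} now yield
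\begin{equation*}
\sup_{[u_1,u_2]}|\chi|\le(1-\eta/2+C\eps^{1/2})M+C|\log\eps|.
\end{equation*}
For $u\le u_1$, we have $\BE(U_u-2u_1)^+\le C\eps^2$, so that
\begin{equation*}
|\chi(u)|\le\sup_{[0,2u_1]}|\zeta|+C\eps(1+M)\le C+\sup_{[u_1,u_2]}|\chi|+C\eps M.
\end{equation*}
As $M\le C+\sup_{[0,u_2]}|\chi|$, we conclude that $M\le C|\log\eps|$ for small $\eps$. The remaining claims follow from \eqref{E:lip}--\eqref{E:compare} and $|\chi-\zeta|\le C\eps\Lip\zeta$.
\end{proof}

Part (c) of the main theorem needs two more lemmas. Call $u\in\BI$ {\it regular} if its orbit is equidistributed with respect to $\rho$ and the Ces\`aro means of $\log^2d(f^ku)$ are bounded. By the ergodic theorem, $\rho$-almost every point is regular. Since $\xi_k\ge C^{-1}|\xi_{k-1}-c|$, we have
\begin{equation}\label{E:dist}
d(\xi_k)\ge C^{-1}\big(|\xi_k-c|\wedge|\xi_{k-1}-c|\big)\qquad\text{for $k\ge1$.}
\end{equation}
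In particular, $\ell$ is regular when the parameters are typical.

\begin{lemma}\label{L:law}
Let $t$ be uniformly distributed on $(0,T)$. There is a probability law $\mu$ such that, for every regular $u$, the law of $|\Xi(u,e^{-t})|$ converges weakly to $\mu$ as $T\to\infty$. If the parameters are typical, the law of $\Xi(\ell,e^{-t})$ converges to the symmetric law whose absolute value has law $\mu$.
\end{lemma}

\begin{lemma}\label{L:variance}
The second moment of $\mu$ is $\sfV\log2/(2\lambda)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:main}]
Integrating \eqref{E:poisson} against $\rho$ gives
\begin{equation}\label{E:shift}
A-A_0=\int\rho\,(\chi-\zeta),
\end{equation}
and (a) follows from \eqref{E:weak} and Proposition \ref{P:poisson}.

For (b), call a term {\it negligible} if it is $\mathscr{O}(\eps^{1+\alpha})$ for some $\alpha>0$. Let $G(u)\triangleq\int_0^u\zeta$ and $H(u)\triangleq\int_0^u\chi$ on $\BI$, extended to $\BR$ by their values at the endpoints. Both have Lipschitz constant at most $C|\log\eps|$. By Lemma \ref{L:noise}(iv) and Proposition \ref{P:poisson},
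\begin{equation}\label{E:HG}
H(u)=\BE\,G(u+\eps\sigma(u)\sfN)+\mathscr{O}(\eps^{5/4})\qquad\text{for $0\le u\le3/2$.}
\end{equation}
Let $n\triangleq\lfloor\eta|\log\eps|\rfloor$, with $\eta>0$ so small that each of the finitely many factors $C^n$ below is at most $\eps^{-1/20}$. Both $\vartheta^n$ and $1/|\Lambda_n|$ are then bounded by positive powers of $\eps$.

{\it Step 1: only the jumps of $\rho$ contribute.} Integrate by parts in \eqref{E:shift}, and use Lemma \ref{L:jumps}, \eqref{E:close} and \eqref{E:HG}. Up to negligible terms,
\begin{equation}\label{E:jumpsum}
A-A_0=\rho_*\sum_{k=0}^n\frac{\sfD_{\eps\sigma(\xi_k)}G(\xi_k)}{\Lambda_k}-\int_0^\ell\tilde\rho(u)\,\sfD_{\eps\sigma(u)}G(u)\,du,
\end{equation}
where $\|\tilde\rho\|_{\BV}\le C^n$. Divide $[0,\ell]$ into $\lceil\eps^{-1/2}\rceil$ equal intervals $J$, and replace $\tilde\rho$ and $\sigma$ by one of their values on each. The integral changes by at most $C^n\eps^{5/4}|\log\eps|$. For constant $h$, Taylor's formula for a primitive of $G$ gives $|\int_J\sfD_hG|\le h^2\Lip G$. What remains of the integral is thus at most $C^n\eps^{3/2}|\log\eps|$. Hence the integral in \eqref{E:jumpsum} is negligible.

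{\it Step 2: the sum telescopes.} Let $\Sigma_k^2\triangleq\sum_{j\le k}\sigma(\xi_j)^2/\Lambda_j^2$ and $h_k\triangleq\eps\Sigma_k\Lambda_k$. For $k\le n$, we have $|h_k|\le C\eps^{19/20}$, whereas $d(\xi_k)\ge C^{-1}\eps^{1/20}$ by \eqref{E:dist} and the hypothesis. We may therefore restrict the Gaussian averages below to displacements smaller than $d(\xi_k)$, at a cost smaller than any power of $\eps$.

Fix $1\le k\le n$, and put $m\triangleq f'(\xi_{k-1})$. Then $h_k^2=(mh_{k-1})^2+\eps^2\sigma(\xi_k)^2$. Average \eqref{E:HG} over $u=\xi_k+mh_{k-1}\sfN'$, with $\sfN'$ an independent copy of $\sfN$, and subtract its value at $u=\xi_k$. Replacing $\sigma(u)$ by $\sigma(\xi_k)$ costs at most $C\eps|h_{k-1}|^{1/2}|\log\eps|$, so
\begin{equation}\label{E:tele1}
\sfD_{mh_{k-1}}H(\xi_k)=\sfD_{h_k}G(\xi_k)-\sfD_{\eps\sigma(\xi_k)}G(\xi_k)+\mathscr{O}(\eps^{5/4}).
\end{equation}
Next, integrate $\zeta=\phi-A+\chi\circ f$ and change variables. For $|s|\le d(\xi_{k-1})$, this gives
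\begin{equation*}
G(\xi_{k-1}+s)-G(\xi_{k-1})=s\big(\phi(\xi_{k-1})-A\big)+\frac{H(\xi_k+ms)-H(\xi_k)}{m}+\mathscr{O}(s^2|\log\eps|).
\end{equation*}
The linear term vanishes on averaging over $s=h_{k-1}\sfN$, and so
\begin{equation}\label{E:tele2}
\sfD_{mh_{k-1}}H(\xi_k)=m\,\sfD_{h_{k-1}}G(\xi_{k-1})+\mathscr{O}(\eps^{5/4}).
\end{equation}
Comparing \eqref{E:tele1} with \eqref{E:tele2}, we find
\begin{equation*}
\frac{\sfD_{\eps\sigma(\xi_k)}G(\xi_k)}{\Lambda_k}=\frac{\sfD_{h_k}G(\xi_k)}{\Lambda_k}-\frac{\sfD_{h_{k-1}}G(\xi_{k-1})}{\Lambda_{k-1}}+\mathscr{O}\Big(\frac{\eps^{5/4}}{|\Lambda_k|}\Big).
\end{equation*}
Since $h_0=\eps\sigma(\xi_0)$, it follows that $A-A_0=\rho_*\sfD_{h_n}G(\xi_n)/\Lambda_n$ up to negligible terms.

{\it Step 3: return to the noiseless system.} By \eqref{E:close}, replacing $G$ by $F$ in this expression costs $C\eps|\log\eps|/|\Lambda_n|$, which is negligible. The result is $\rho_*\eps\Sigma_n\,\Xi(\xi_n,\eps\Sigma_n\Lambda_n)$. Now apply Lemma \ref{L:zoom} with $h=\eps\Sigma_n\sfN$, multiply by $\sfN$ and average. The Birkhoff sum drops out, leaving
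\begin{equation*}
\Xi(\xi_n,\eps\Sigma_n\Lambda_n)=\Xi(\ell,\eps\Sigma_n)+\mathscr{O}(\eps^{1/4}).
\end{equation*}
Thus $A-A_0=\rho_*\sfD_{\eps\Sigma_n}F(\ell)$ up to negligible terms. Finally, $|\Sigma-\Sigma_n|\le C\Lambda_n^{-2}$, so the first bound in Lemma \ref{L:zoom} lets us replace $\Sigma_n$ by $\Sigma$. This proves (b).

For typical parameters, \eqref{E:slow} implies the hypothesis of (b). Hence $(A_\eps-A_0)/\eps=\rho_*\Sigma\,\Xi(\ell,\eps\Sigma)+o(1)$, and (c) follows from Lemmas \ref{L:law} and \ref{L:variance}.
\end{proof}

To prove Theorem \ref{T:ae}, we introduce the transversality sum
\begin{equation*}
\sfJ\triangleq\sum_{k\ge0}\frac{\xi_k\wedge c}{\Lambda_k},
\end{equation*}
which, as in Lemma \ref{L:jumps}, ends with the first $k$ for which $\xi_k=c$, if there is one.

\begin{lemma}\label{L:typical}
Fix $a,b>0$. Almost every $\beta$ for which Assumption \ref{A:chaos} holds and $\sfJ\ne0$ is typical.
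\end{lemma}

\begin{lemma}\label{L:positive}
If $\gamma>\gamma_0$ or $a=b$, then $\sfJ>0$. If $\gamma>\gamma_0$, then $\sfV>0$ for $\varphi=x$ and for $\varphi=y$.
\end{lemma}

Theorem \ref{T:ae} is the combination of these two lemmas.

\begin{proof}[Proof of Theorem \ref{T:maps}]
Proposition \ref{P:density} and Lemmas \ref{L:zoom}, \ref{L:law} and \ref{L:variance} use only that $f$ is unimodal, piecewise smooth and eventually expanding. The same is true of Lemma \ref{L:jumps}, now on all of $\BR$, provided that $\xi_k\ne c$ for all $k$.

The operator $Q$ is now convolution with a Gaussian, and the chain satisfies Doeblin's condition because $f$ is bounded. Define $\chi,\zeta$ by \eqref{E:poisson}, with $A=A_\eps$. Since $|\chi\circ f|\le C+M$ on $\BR$, the bound \eqref{E:lip} is immediate. If $G$ is a primitive of $\zeta$, then $G+\sfD_\eps G$ is a primitive of $\chi$. This replaces Lemma \ref{L:noise}(iv), and gives \eqref{E:weak} and \eqref{E:HG} with this choice of $H$. The Gaussian minorisation in Proposition \ref{P:poisson} applies at every $u\in f(\BI)$. The rest of the proofs of Proposition \ref{P:poisson} and Theorem \ref{T:main} is unchanged.

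For tent maps, $\xi_k$ is piecewise a polynomial in $s$ with constant term $1$, so only countably many $s$ have some $\xi_k=c=0$. For the others, $\partial_s\xi_k=s^{-1}\Lambda_k\sum_{j<k}\xi_j/\Lambda_j$. Lemma \ref{L:jumps} and an integration by parts give $\rho_*\sum_{j\ge0}\xi_j/\Lambda_j=\int\rho=1$. These two facts replace \eqref{E:velocity} and $\sfJ\ne0$ in the proof of Lemma \ref{L:typical}.
\end{proof}

\section{Proofs of Lemmas}\label{S:Proofs}

\begin{proof}[Proof of Lemma \ref{L:jumps}]
Mollify $\rho$ at scale $\vartheta^n/2$ to get a function $g$ which vanishes near $2$, with $\|g-\rho\|_1\le C\vartheta^n$, $\|g\|_{\BV}\le C$ and $\|g\|_{C^2}\le C^n$. By \eqref{E:LY}, $\|\LL^ng-\rho\|_{\BV}\le C\vartheta^n$. The function $\LL^ng$ is a sum over at most $2^n$ inverse branches, each of $C^3$ norm at most $C^n$. So it is piecewise $C^2$, its jumps in $(0,\infty)$ lie in $\{\xi_0,\dots,\xi_{n-1}\}$, and its pointwise derivative has $\BV$ norm at most $C^n$. This proves the assertion on $\rho_1$, and shows that the singular part of the derivative of $\rho$ is carried by the points $\xi_k$.

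Let $j(w)\triangleq\rho(w+)-\rho(w-)$. We have $j(\ell)=-\rho_*$, and $\rho=\LL\rho$ gives $j(w)=\sum_{f(u)=w}j(u)/f'(u)$ for $0<w<\ell$. Iterating this relation $n$ times produces the first $n$ terms of the stated sum, with a remainder of total mass at most $Ce^{-\lambda_0n}$. If $f$ is piecewise linear, differentiating $\rho=\LL^n\rho$ gives $\rho_1=\LL^n(\rho_1/\Lambda_n(\cdot))$, which tends to $0$ in $L^1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:zoom}]
The definition of $\RR$ gives $\RR(g)=\int g\bar\phi+\RR(\LL g)$. Iterating $k$ times and using \eqref{E:LY}, we get
\begin{equation}\label{E:Rbound}
|\RR(g)|\le C(k+1)\|g\|_1+C\vartheta^k\|g\|_{\BV}.
\end{equation}
Now $\nabla(u,h)=\RR(g_{u,h})$, where $g_{u,h}$ is the restriction to $\BI$ of the uniform density between $u$ and $u+h$. Taking $k$ of order $\log(2+1/|h|)$ proves the first claim.

If $|h|\le d(u)$, then $\LL g_{u,h}-g_{f(u),hf'(u)}$ is $\mathscr{O}(|h|)$ in $L^1$ and $\mathscr{O}(1/|h|)$ in $\BV$. By \eqref{E:Rbound},
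\begin{equation*}
\nabla(u,h)=\bar\phi(u)+\nabla\big(f(u),hf'(u)\big)+\mathscr{O}(|h|^{1/2}).
\end{equation*}
We iterate this $n$ times. The errors form a geometric series, since $|\Lambda_k(u)|\le Ce^{-\lambda_0(n-k)}|\Lambda_n(u)|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:noise}]
Let $I^*\triangleq\sup_{t\le1}|I_t|$, which has Gaussian tails. Note that $|U_u-u|\le\eps I^*$ and that $\sft$ is Lipschitz.

(i) By the It\^o isometry and \eqref{E:factor}, $\BE(I_{\tau_u}-I_{\sft(u)})^2\le C\,\BE|\sft(U_u)-\sft(u)|\le C\eps$. Thus $U_u$ is within $C\eps^{3/2}$ of $u-\eps I_{\sft(u)}$ in $L^2$.

(ii) For $\delta>0$, let $\Gamma\triangleq U_{u+\delta}-U_u=\delta-\eps(I_{\tau_{u+\delta}}-I_{\tau_u})\ge0$. Its conditional mean at time $\tau_u$ is $\delta$, so $\Lip Q\zeta\le\Lip\zeta$. Also, $\tau_{u+\delta}-\tau_u\le C\Gamma$ by \eqref{E:factor}, and hence $\BE\Gamma^2\le\delta^2+C\eps^2\delta$. Therefore
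\begin{equation*}
\BE\int_{U_u}^{U_{u+\delta}}|w-u|\,dw\le\BE\big[\Gamma|U_u-u|\big]+\BE\Gamma^2\le C\delta(\eps+\delta).
\end{equation*}
In $Q\zeta(u+\delta)-Q\zeta(u)=\BE\int_{U_u}^{U_{u+\delta}}\zeta'(w)\,dw$, split the integral according to whether $|w-u|\le r$. Then divide by $\delta$ and let $\delta\searrow0$.

(iii) Let $u'=u+\delta$ with $\delta>0$. Drive the deficit started from $u$ by $W$, and the one started from $u'$ by $-W$ until they meet and by $W$ afterwards. They meet when $\eps I$ reaches $-\delta/2$, provided that neither has switched. In that case the two values of \eqref{E:U} agree. Choose $t_0\in(0,1)$ with $vq(t_0)\le u_1/2$. The coupling can fail only if $\eps I$ reaches $u_1/2$ before $-\delta/2$, or does not reach $-\delta/2$ by time $t_0$. These events have probabilities at most $\delta/u_1$ and $C\delta/\eps$.

(iv) Let $K^*_t\triangleq\max_{s\le t}K_s$. For $w\ge0$, the definition \eqref{E:U} shows that $U_{u'}\le w$ if and only if $u'\le R_w$, where
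\begin{equation*}
R_w\triangleq w+\eps I_{\sft(w)}+E_w,\qquad E_w\triangleq\big(K^*_{\sft(w)}-K_{\sft(w)}-(w-c)^+\big)^+ .
\end{equation*}
Indeed, $R_w=K^*_{\sft(w)}$ for $w<c$, and $R_w=K^*_1\vee(w+\eps I_1)$ for $w\ge c$. In particular, $|R_w-w|\le\eps I^*$. By Fubini's theorem,
\begin{equation*}
\int_0^u(Q\zeta-\zeta)=\int_0^\infty\zeta'(w)\,k(w)\,dw,\qquad k(w)\triangleq u\wedge w-\BE[u\wedge R_w].
\end{equation*}
By Taylor's formula, $\sfD_{\eps\sigma(u)}G(u)$ is the same integral with $k$ replaced by
\begin{equation*}
k_0(w)\triangleq u\wedge w-\BE\big[u\wedge(w+\eps\sigma(u)\sfN)\big].
\end{equation*}

Put $\theta(w)\triangleq\BE E_w$. By time reversal, $K_t^*-K_t$ has the law of $e^{at}\max_{s\le t}\tilde K_s$, where $\tilde K_s\triangleq-\int_0^se^{-ar}(v\,dr+\eps\,dW_r)$. Hence $\theta$ is nondecreasing on $[0,c]$, and it is clearly nonincreasing on $[c,\infty)$. Since $\exp(2v\tilde K/\eps^2)$ is a supermartingale, $\BE\max\tilde K\le\eps^2/(2v)$. So the supremum and the variation of $\theta$ are $\mathscr{O}(\eps^2)$, and an integration by parts gives $|\int_0^u\zeta'\theta|\le C\eps^2\sup_\BI|\zeta|$.

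It remains to show that $k-k_0+\theta1_{[0,u)}$ has $L^1$ norm at most $C\eps^{7/3}$. Where $|w-u|\le\eps|\log\eps|$, this function is bounded by
\begin{equation*}
2\theta(w)+\eps|\sigma(w)-\sigma(u)|\le C\eps^{3/2}|\log\eps|^{1/2},
\end{equation*}
so this region contributes at most $C\eps^{5/2}|\log\eps|^{3/2}$. For the other $w$, note that $u\wedge R_w-u\wedge w=1_{\{w<u\}}(R_w-w)$ unless $\eps I^*\ge|w-u|$, and that $\BE R_w-w=\theta(w)$. Both $k+\theta1_{[0,u)}$ and $k_0$ are thus bounded by $C\exp(-|w-u|^2/(C\eps^2))$. Their integrals over this region are smaller than any power of $\eps$.
\end{proof}

For the next two proofs, we need a bound on $\nabla$ which reflects the recurrence of the orbit. Suppose that $d(f^ku)>0$ for all $k$. For $t\ge0$, let $n=n(u,t)$ be the first index with $e^{-t}|\Lambda_n(u)|>d(f^nu)$, and let $\kappa(u,t)\triangleq1+|\log d(f^nu)|$. Then $n\le C(1+t)$ and
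\begin{equation}\label{E:window}
d(f^nu)<e^{-t}|\Lambda_n(u)|\le C.
\end{equation}
Lemma \ref{L:zoom} gives
\begin{equation}\label{E:birkhoff}
\nabla(u,\pm e^{-t})=S_{n(u,t)}(u)+\mathscr{O}(\kappa(u,t)).
\end{equation}
By \eqref{E:window}, the times $t$ with a given value of $n$ lie in an interval of length at most $C(1+|\log d(f^nu)|)$. Hence, for $j\ge1$,
\begin{equation}\label{E:kappa}
\int_0^T\kappa(u,t)^j\,dt\le C\sum_{n\le C(1+T)}\big(1+|\log d(f^nu)|\big)^{j+1}.
\end{equation}
Finally, let $\Delta(u,h)\triangleq\nabla(u,h)-\nabla(u,-h)$. This is bounded for $|h|\ge1$, and
\begin{equation}\label{E:Delta}
|\Delta(u,\pm e^{-t})|\le C\kappa(u,t),\qquad\Xi(u,h)=\tfrac12\,\BE\big[\sfN\,\Delta(u,h\sfN)\big].
\end{equation}

\begin{proof}[Proof of Lemma \ref{L:law}]
Fix a regular $u$; constants $C_u$ may depend on it. Let $\Xi_R$ be defined as in \eqref{E:Delta}, with the expectation restricted to $|\sfN|\le R$. By \eqref{E:kappa} with $j=1$, the means of $|\Xi(u,e^{-t})|$ over $t\in(0,T)$ are bounded, so the laws in question are tight. In the same way,
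\begin{equation}\label{E:truncate}
\limsup_{T\to\infty}\frac1T\int_0^T|\Xi-\Xi_R|(u,e^{-t})\,dt\le C_u\,\BE\big[|\sfN|1_{\{|\sfN|>R\}}\big].
\end{equation}

Choose $p$ with $\inf_\BI|\Lambda_p(\cdot)|>1$. Define the bounded piecewise continuous functions $r\triangleq\frac1p\log|\Lambda_p(\cdot)|>0$ and $m\triangleq\frac1p\sum_{j<p}\log|\Lambda_j(\cdot)|$, and let $t_n\triangleq\log|\Lambda_n(u)|+m(f^nu)$. Then $t_{n+1}-t_n=r(f^nu)$ and $t_n/n\to\lambda$.

Given a large $M$, write $t=t_n+M+s$ with $0\le s<r(f^nu)$. Lemma \ref{L:zoom} applies with this $n$ to all $|h|\le Re^{-t}$, unless $d(f^ku)\le CRe^{-M-\lambda_0(n-k)}$ for some $k<n$. The number of such exceptional $n\le N$ is at most
\begin{equation*}
\frac1{\lambda_0}\sum_{k<N}\big(|\log d(f^ku)|-M+\log(CR)\big)^+\le\frac{C_uN}{M-\log(CR)}.
\end{equation*}
For every other $n$, we have
\begin{equation*}
\Xi_R(u,e^{-t})=\sgn\Lambda_n(u)\cdot\Xi_R\big(f^nu,e^{-M-s-m(f^nu)}\big)+\mathscr{O}(e^{-M/2}).
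\end{equation*}

Let $\Psi$ be bounded and Lipschitz, and put
\begin{equation*}
\Psi_{R,M}(w,\pm1)\triangleq\int_0^{r(w)}\Psi\big(\pm\Xi_R(w,e^{-M-s-m(w)})\big)\,ds.
\end{equation*}
This function is bounded and piecewise continuous. By \eqref{E:truncate} and the last two estimates, the difference
\begin{equation*}
\frac1T\int_0^T\Psi(\Xi(u,e^{-t}))\,dt-\frac1T\sum_{n\le T/\lambda}\Psi_{R,M}\big(f^nu,\sgn\Lambda_n(u)\big)
\end{equation*}
tends to zero on letting $T\to\infty$, then $M\to\infty$, and then $R\to\infty$. As $T\to\infty$, the second term converges to
\begin{equation*}
\frac1{2\lambda}\int\big(\Psi_{R,M}(w,1)+\Psi_{R,M}(w,-1)\big)\rho(w)\,dw
\end{equation*}
in two cases: when $\Psi$ is even, and when $u=\ell$ and the parameters are typical. In both cases the first term must then converge too. The last integral does not depend on $u$, and it vanishes when $\Psi$ is odd. Together with tightness, this proves the lemma.
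\end{proof}

\begin{proof}[Proof of Lemma \ref{L:variance}]
Let $J$ be an interval on which $\rho$ is bounded below. By \eqref{E:kappa} with $j=4$, \eqref{E:Delta} and the invariance of $\rho$, the means of $\Xi(u,e^{-t})^4$ over $J\times(0,T)$ are bounded. Lemma \ref{L:law} and uniform integrability show that the second moment of $\mu$ is
\begin{equation}\label{E:secondmoment}
\lim_{T\to\infty}\frac1{T|J|}\int_0^T\int_J\Xi(u,e^{-t})^2\,du\,dt.
\end{equation}
We compute this by comparing $\Xi$ with $\nabla$ in Fourier space.

First we use Gordin's martingale decomposition. The function $g\triangleq(1-\LL)^{-1}(\bar\phi\rho)$ is the Abel sum of the $\LL^n(\bar\phi\rho)$, so it vanishes off the support of $\rho$. On that support, $\omega\triangleq(\LL g)/\rho$ has bounded variation, and $\psi\triangleq g/\rho-\omega\circ f$ satisfies
\begin{equation}\label{E:gordin}
\bar\phi=\psi+\omega\circ f-\omega,\qquad\LL(\psi\rho)=0.
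\end{equation}
Under $\rho$, the $\psi\circ f^k$ are thus bounded reversed martingale differences. Hence $\sfV=\int\psi^2\rho$ and $\|\max_{k\le n}|S_k|\|_{L^4(\rho)}\le C\sqrt n$. The functions $S_n^2/n$ are bounded in $L^2(\rho)$. Their weak limit points are $f$-invariant, and so equal to the constant $\sfV$. It follows that $\int_JS_n^2/n\to|J|\sfV$.

By \eqref{E:window}, $n(u,t)/t\to1/\lambda$ for regular $u$. The maximal inequality then shows that $S_{n(\cdot,t)}-S_{\lfloor t/\lambda\rfloor}$ is $o(\sqrt t)$ in $L^2(\rho)$. Summing over the possible values of $n(u,t)$ gives $\int\kappa(\cdot,t)^4\rho\le C(1+t)$. Therefore \eqref{E:birkhoff} yields
\begin{equation}\label{E:energy}
\lim_{t\to\infty}\frac1t\int_J\nabla(u,e^{-t})^2\,du=\frac{|J|\sfV}{\lambda}\triangleq\varkappa.
\end{equation}

Let $F_J$ be the continuous function which equals $F$ on $J$ and is constant on each side of $J$. By the first bound in Lemma \ref{L:zoom}, the functions $\nabla(\cdot,h)$ and $\Xi(\cdot,h)$ formed from $F_J$ differ from $1_J\nabla(\cdot,h)$ and $1_J\Xi(\cdot,h)$ by $\mathscr{O}(h^{1/2}|\log h|)$ in $L^2(\BR)$. We may therefore use $F_J$, and integrate over $\BR$, in both \eqref{E:secondmoment} and \eqref{E:energy}. The distribution $F_J'$ has compact support. Let $\nu(dz)\triangleq|\widehat{F_J'}(z)|^2dz/(2\pi)$ and $N(R)\triangleq\nu([-R,R])$. By Plancherel's theorem, \eqref{E:energy} says that
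\begin{equation*}
\int\Big(\frac{\sin(hz/2)}{hz/2}\Big)^2\nu(dz)=(\varkappa+o(1))\log(1/h)\qquad\text{as $h\searrow0$.}
\end{equation*}
Taking $h=\eta/R$ with $\eta$ small gives $\limsup N(R)/\log R\le\varkappa$. For $h=1/(\eta R)$, the integral is then at most $N(R)+C\eta^2\log R$. Hence $N(R)/\log R\to\varkappa$.

Let $\Upsilon(s)\triangleq(1-e^{-s^2/2})^2/s^2$. By Plancherel's theorem again, $\int_\BR\Xi(u,h)^2du=\int\Upsilon(hz)\,\nu(dz)$. Fubini's theorem and dominated convergence give
\begin{equation*}
\frac1T\int_0^T\!\int\Upsilon(e^{-t}z)\,\nu(dz)\,dt=\int_0^\infty\frac{N(se^T)-N(s)}{T}\,\Upsilon(s)\frac{ds}{s}\longrightarrow\varkappa\int_0^\infty\Upsilon(s)\frac{ds}s.
\end{equation*}
The last integral equals $\frac14\int_0^\infty(1-e^{-r})^2r^{-2}dr=\frac12\log2$. Substituting in \eqref{E:secondmoment} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:typical}]
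{\it Step 1: averaging at a fixed parameter.} The signed operator $\LL_-g\triangleq\LL(g\sgn f')$ also satisfies \eqref{E:LY}, because $\sgn\Lambda_n(\cdot)$ is constant on each interval of monotonicity of $f^n$. We claim that $1-\LL_-$ is invertible on $\BV$. Otherwise, by quasi-compactness, $\LL_-g=g$ for some real $g\ne0$. Then $|g|\le\LL|g|$, so equality holds and we may assume $|g|=\rho$. On the support of $\rho$, the function $\iota\triangleq g/\rho$ has bounded variation and takes the values $\pm1$. Equality in the triangle inequality gives $\iota\circ f=\iota\sgn f'$ almost everywhere there. Since $f$ folds at $c$, the function $\iota$ changes sign at $c$. It then changes sign at every interior point of the support whose orbit meets $c$. Such points are dense in the support, which contradicts bounded variation.

It follows that, for probability densities $g\in\BV$ and all $m$,
\begin{equation}\label{E:cesaro}
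\Big\|\sum_{j<m}(\LL^jg-\rho)\Big\|_1+\Big\|\sum_{j<m}\LL_-^jg\Big\|_1\le C_v\|g\|_{\BV}.
\end{equation}
No uniformity of $C_v$ in the parameter $v=\beta-a$ will be needed.

{\it Step 2: dependence on the parameter.} Let a dot denote $\partial_v$. From \eqref{E:f} we have $\dot f(u)=-f'(u)(u\wedge c)/v$, and $\dot\xi_0=0$. Until the orbit meets $c$, therefore,
\begin{equation}\label{E:velocity}
\dot\xi_k=-\frac{\Lambda_k}{v}\sum_{j<k}\frac{\xi_j\wedge c}{\Lambda_j}.
\end{equation}
If it first meets $c$ at time $k$, then $\dot\xi_k-\dot c=-\Lambda_k\sfJ/v$. So only countably many such parameters have $\sfJ\ne0$. Fix any other parameter $v_0$ as in the lemma. It suffices to prove that almost every $v$ in a small compact neighbourhood $V$ of $v_0$ is typical.

At $v_0$, the point $c$ is not periodic, so every orbit meets it at most once. Hence we can choose $p$, and then $V$, so that $|\Lambda_p(\cdot)|\ge16$ on $\BI$ for all $v\in V$. After decreasing $\lambda_0$, the bound $|\Lambda_n(\cdot)|\ge C^{-1}e^{\lambda_0n}$ is then uniform on $V$. By \eqref{E:velocity}, we can choose $k_0$ and shrink $V$ so that $\xi_k\ne c$ for $k\le k_0$, and so that for $k\ge k_0$ we have $|\dot\xi_k|\ge2|\dot c|$, with $\dot\xi_k/\Lambda_k$ between $0.8$ and $1.2$ times a fixed nonzero constant. From $\ddot\xi_{k+1}=f'(\xi_k)\ddot\xi_k+\mathscr{O}(\Lambda_k^2)$, we also get $|\ddot\xi_k|\le C\dot\xi_k^2$ for $k\ge k_0$.

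Let $\PP_k$ be the finite partition of $V$ by the parameters at which $\xi_j=c$ for some $j<k$. For $k\ge k_0$, the function $\xi_k$ is monotone with bounded distortion on each cell $E\in\PP_k$, and $|E|\le Ce^{-\lambda_0k}$. We claim that
\begin{equation}\label{E:growth}
Z_k\triangleq\sum_{E\in\PP_k}\sup_E|\dot\xi_k|^{-1}\le C\qquad\text{for $k\ge k_0$.}
\end{equation}
If $\delta_0$ and $V$ are small enough, a cell with $|\xi_k(E)|\le\delta_0$ is cut at most once in the next $p$ steps. Indeed, each step makes at most one cut in each cell, and cuts at two different steps would force $|f^j(c)-c|\le C^p(\delta_0+|V|)$ at $v_0$ for some $1\le j<p$. Any other cell has $\sup_E|\dot\xi_k|^{-1}\le C|E|/\delta_0$, and is cut into at most $2^p$ pieces. Since $|\dot\xi_{k+p}|\ge4|\dot\xi_k|$, we get $Z_{k+p}\le Z_k/2+C$, which proves \eqref{E:growth}.

Now let $v$ be uniformly distributed on $V$. Let $g_E$ be the conditional density of $\xi_k$ given $v\in E\in\PP_k$, and put $z_k(v)\triangleq\|g_E\|_{\BV}$. By \eqref{E:growth} and bounded distortion, $\BE z_k\le C$, and $\xi_k-c$ has a density bounded uniformly in $k\ge k_0$. By the Borel--Cantelli lemma, for almost every $v$,
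\begin{equation}\label{E:poly}
\xi_k\ne c\ \text{ for all $k$},\qquad|\xi_k-c|\ge k^{-2}\ \text{ for all large $k$.}
\end{equation}

{\it Step 3: the law of large numbers.} Let $n$ run through the sixteenth powers, and let $m\triangleq n^{1/4}$. For each $n$, let $\Psi_n$ satisfy $|\Psi_n|\le C\log^2n$ and $\Lip\Psi_n\le Cn^3$. Consider either
\begin{equation*}
\eta_k\triangleq\Psi_n(\xi_k-c),\quad\bar\eta\triangleq\int\Psi_n(u-c)\rho(u)\,du,
\end{equation*}
or $\eta_k\triangleq\Psi_n(\xi_k-c)\sgn\Lambda_k$ and $\bar\eta\triangleq0$. We show that $\frac1n\sum_{k<n}\eta_k-\bar\eta\to0$ almost surely. The terms with $k<\sqrt n$ may be discarded. Group the rest into block averages $B_i\triangleq\frac1m\sum_{j<m}\eta_{im+j}$, where $\sqrt n\le im<n$.

On a cell of $\PP_{(i+2)m}$, the block average $B_i$ varies by at most $Cn^3e^{-\lambda_0m}$. So we may replace it by $\BE[B_i|\PP_{(i+2)m}]$. The differences $\BE[B_i|\PP_{(i+2)m}]-\BE[B_i|\PP_{im}]$ are orthogonal when their indices differ by two or more. Their average thus has second moment at most $C(m/n)\log^4n$, and tends to zero almost surely.

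To evaluate $\BE[B_i|\PP_{im}]$ at a point $v$ of a cell $E$, apply the map with parameter $v$ to all the starting points $\xi_{im}(v')$, $v'\in E$. This moves the next $m$ points of each orbit by at most $C^m|E|$. It alters their signs only for a set of starting points of length at most $C^m|E|$, with a larger $C$. Since $|E|\le Ce^{-\lambda_0\sqrt n}$, the resulting error is at most $Cz_{im}(v)/n$. Applying \eqref{E:cesaro} to $g_E$, we get
\begin{equation*}
\big|\BE[B_i|\PP_{im}](v)-\bar\eta(v)\big|\le C_v\,z_{im}(v)\,\frac{\log^2n}{m}.
\end{equation*}
By Markov's inequality and the Borel--Cantelli lemma, the average of the $z_{im}$ over $i$ is almost surely at most $n^{1/8}$ for large $n$. This proves the asserted convergence.

Take for $\Psi_n$ a fixed member of a countable family of bounded Lipschitz functions which is dense in $C[-2,2]$. The ratio of consecutive sixteenth powers tends to $1$, so we obtain the equidistribution of $(\xi_k,\sgn\Lambda_k)$. Taking instead $\Psi_n(s)=\log^2(|s|\vee n^{-2})$ on $[-2,2]$, and using \eqref{E:poly}, we obtain \eqref{E:slow}.
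\end{proof}

\begin{proof}[Proof of Lemma \ref{L:positive}]
If $a=b$, then $f$ is piecewise linear, and Lemma \ref{L:jumps} gives $\rho=\rho_*\sum_k\Lambda_k^{-1}1_{[0,\xi_k)}$. Hence $\rho_*\sfJ=\int_0^c\rho>0$.

Now let $\gamma>\gamma_0$. Put $k_0\triangleq0$, and let $k_{i+1}-1$ be the first $k\ge k_i$ with $\xi_k\le c$. When $\xi_k>c$, we have $c/\Lambda_k=\xi_k/\Lambda_k-\xi_{k+1}/\Lambda_{k+1}$, and so $\sfJ=\sum_i\xi_{k_i}/\Lambda_{k_i}$. The term with $i=0$ is $\ell$, and the signs alternate. By \eqref{E:metric},
\begin{equation*}
\frac{\xi_{k_i}}{|\Lambda_{k_i}|}\le\gamma^{-i}(v+a\ell)\frac{\xi_{k_i}}{v+a\xi_{k_i}}\le\gamma^{-i}\ell.
\end{equation*}
Therefore $\sfJ\ge\ell\big(1-\gamma/(\gamma^2-1)\big)>0$.

Next we show that the support of $\rho$ is all of $[0,\ell]$. Let $J_0$ and $J_c$ be its components containing $0$ and $c$, and measure lengths by $du/(v+au)$. Suppose that $J_0\ne J_c$. Both sides of $J_c$ are mapped into $J_0$, so $|J_c|\le(1+1/\gamma)|J_0|$ by \eqref{E:metric}. On the other hand, $J_0\subset[0,c)$. So the first iterate of $J_0$ to contain $c$ has length at least $\gamma|J_0|$, and it lies in $J_c$. This contradicts $\gamma>1+1/\gamma$. Hence the support contains $[0,c]$, and also $f([0,c])=[0,\ell]$.

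The map $f$ has a fixed point $w_1\in(0,c)$. Solving $f(u)=c+e^au$ on $(0,c)$ gives an orbit of period two with largest point $w_2\in(c,\ell)$. Suppose that $\sfV=0$. Then \eqref{E:gordin} gives $S_4=\omega\circ f^4-\omega$ almost everywhere on $[0,\ell]$, with $\omega$ of bounded variation. As $f^4$ is increasing near $w_1$ and $w_2$, taking right limits yields $S_4(w_1)=S_4(w_2)=0$. The time averages of $\varphi$ over the two periodic trajectories are therefore equal.

Each of these trajectories consists of one {\sc on} phase, in which the deficit falls from $w_i$ to $0$, and one {\sc off} phase, in which it returns to $w_i$. The times spent per unit of deficit in the two phases are $r_1(u)=1/(v+au)$ and $r_0(u)=1/(b(1-u))$. So the average of $\varphi$ is the mean over $[0,w_i]$, with weight $r_0+r_1$, of the function $1-u$ if $\varphi=x$, and of $r_1/(r_0+r_1)$ if $\varphi=y$. Both functions are strictly decreasing, and $w_1<w_2$. The two averages thus differ, and we conclude that $\sfV>0$.
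\end{proof}

\end{document}
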